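# ON CHANGES OF POLICY IN BELLMAN'S QUASI-LINEAR EQUATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the recurrence $x_i(n+1)=\operatorname{Max}_q\sum_{j=1}^d a_{ij}(q)x_j(n)$, where the coefficients and initial values are non-negative and each row ranges over its own compact set. For every horizon, a return within a factor $1-\epsilon$ of the optimum is obtained by a policy made of boundedly many periodic blocks. The period depends only on $d$, and the number of blocks only on $d$ and $\epsilon$. Neither depends on the horizon, the coefficients or the initial values. The proof rests on an inequality which says that $\log x_i(n)$, sampled at this period, is convex up to an error $C_d/n^2$. For the corresponding differential equation the blocks are stationary and their number is polynomial in $d$.

## §1. Introduction

This paper concerns the form of nearly optimal policies for the recurrence

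$$(1)\quad x_i(n+1)=\operatorname*{Max}_q\sum_{j=1}^d a_{ij}(q)x_j(n),\qquad x_i(0)=c_i,\qquad i=1,\dots,d,$$

where $d\ge2$. Our only assumptions are these.

(2) (a) For each $i$, the rows $(a_{i1}(q),\dots,a_{id}(q))$ form a non-empty compact set of non-negative vectors. The maximum is taken separately for each $i$.

(b) $c_i\ge0$ for all $i$.

A *decision* is a matrix formed by choosing one row for each $i$. A *policy* is a sequence of decisions $A_1,\dots,A_n$, and its *return* is $A_n\cdots A_1c$. The largest return, in all components at once, is $x(n)$. A *block of period $L$* is a run of consecutive decisions within which $A_{t+L}=A_t$.

Bellman [1] treated positive coefficients with a unique decision of largest Perron root. When there are finitely many decisions, his argument shows that this one is optimal from some stage $n_0$ on. The stage $n_0$ depends on the coefficients, and with ties or zero coefficients it need not exist. We ask how much of this simplicity remains under (2) alone.

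The answer is Theorem 2. For each $n$, a return of at least $(1-\epsilon)x(n)$ is obtained with $e^{O(d)}\epsilon^{-1}\log^{O(1)}(3/\epsilon)$ blocks of period $\operatorname{lcm}(1,\dots,d)^3$. The main tool is the convexity inequality of Theorem 1. In continuous time, Theorem 3 gives stationary blocks and replaces $e^{O(d)}$ by $d^{O(1)}$. In §9 we show that a period valid for all systems must be exponential in $d$, and that Theorem 2 fails with Min in place of Max. We do not claim that the dependence on $\epsilon$ is best possible, and we give no algorithm for finding the blocks.

The asymptotic theory of (1) was developed by Howard and Matheson [2], Rothblum and Whittle [3], Zijm [4] and others. For the additive case see Schweitzer and Federgruen [5] and the turnpike theorems of [6], [7]. These results fix the coefficients and let $n\to\infty$. Exactly optimal policies for related recurrences can be aperiodic [8]. In continuous time, finite models have optimal policies with finitely many switches [9], but the number depends on the model. The approximations of [10] use a number of intervals which grows with the horizon.

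Two lines of work come closer to ours. For max-plus matrices, where the sum in (1) is itself replaced by a maximum, Nachtigall [11] and Sergeev and Schneider [12] obtain expansions valid after a time depending only on $d$. Our enumeration of the states in §4 is modelled on Nachtigall's. For stochastic matrices with non-negative rewards, Li, Wang and Yang [13] compare stationary and optimal policies independently of the horizon, losing a factor $d^{O(d)}$. Zhang, Ji and Du [14] greatly reduce this factor for visit counts. Like them, we obtain a stationary policy from a discounted problem at one point of the proof.

Near log-convexity for powers of a symmetric non-negative matrix is studied by Sağlam [15]. We have not found Theorem 1 in the literature, even for a single non-symmetric matrix.

Constants implied by $O(\cdot)$ are absolute. Inequalities between vectors, and products and logarithms of vectors, are taken by components.

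## §2. The Optimal Chain

Write (1.1) as $x(n+1)=f(x(n))$. We call such an operator *positive* if it has finitely many rows and all their entries are positive. Powers of a positive operator are positive operators.

It suffices to prove Theorems 1 and 2 for positive $f$ and $c>0$. Indeed, each assertion involves finitely many stages, so we may retain only the finitely many rows used by an optimal policy for those stages. We then add $\eta>0$ to all coefficients and initial values and let $\eta\to0$. There are finitely many policies of a given length, so one of them serves for a sequence of $\eta$ tending to zero. We assume positivity through §6, and set $\ell(t)=\log x(t)$.

The Cauchy–Schwarz inequality gives

$$(1)\quad f(\sqrt{yz})\le\sqrt{f(y)f(z)},\qquad y,z\ge0.$$

It follows that

$$(2)\quad m_h(t)=\operatorname*{Max}_i\,[\,2\ell_i(t)-\ell_i(t-h)-\ell_i(t+h)\,]_+$$

is non-increasing in $t\ge h$.

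The *weight* of a path of states under a policy is the product of the coefficients along it. Start at $i$ with $t$ stages to go, and follow any policy up to any stopping time. Let $\omega(j,r)$ be the total weight of the paths which stop at $j$ with $r$ stages to go. Induction on (1.1) gives

$$(3)\quad \sum_{j,r}\omega(j,r)\,x_j(r+h)\le x_i(t+h)$$

for every integer $h$ for which the arguments are non-negative.

Fix an optimal decision at each stage. The *optimal chain* from $(i,T)$ is the associated Doob transform. It starts at $X_0=i$. From $j$, with $t=T-s$ stages to go, it moves to $k$ with probability $a_{jk}x_k(t-1)/x_j(t)$, where $a_{jk}$ belongs to the optimal decision. Let $\pi_s$ be the law of $X_s$, and put

$$(4)\quad Z^h_s=\ell_{X_s}(T-s+h)-\ell_{X_s}(T-s).$$

By (3), $\exp Z^h_s$ is a supermartingale in $s$. Hence so is $Z^h_s$.

We shall exploit the fact that these supermartingales take only $d$ values at a time. That this is a strong restriction is the idea behind Sonin's decomposition–separation theorem [16].

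**Lemma 1.** Let $Z_s$, $0\le s\le n$, be a supermartingale which is a function of $(s,X_s)$, with $\mathbb E|Z_s-Z_0|\le\sigma$ for all $s$. Then for $r\ge1$,

$$(5)\quad \sum_{s=0}^{n-r}\sum_j\pi_s(j)^2\,\mathbb E\big[\,|Z_{s+r}-Z_s|\ \big|\ X_s=j\,\big]\le4r\sigma .$$

**Proof.** Take an independent copy $(X',Z')$. Put $G_s=\mathbb E|Z_s-Z'_s|\le2\sigma$ and $b_s=Z_s-\mathbb E[Z_{s+r}\mid X_s]\ge0$.

Given $X_s$ and $X'_s$, the expectation of $|Z_{s+r}-Z'_{s+r}|$ is at least $|Z_s-Z'_s|-b_s-b'_s$. When $X_s=X'_s=j$, Jensen's inequality applied to the second copy alone gives the lower bound $\mathbb E[\,|Z_{s+r}-Z_s|\mid X_s=j\,]-b_s$. Therefore the term of index $s$ in (5) is at most $G_{s+r}-G_s+2\mathbb Eb_s$. Along each residue class modulo $r$, these bounds telescope to at most $4\sigma$. ∎

**Lemma 2.** Let $T-n\ge h$, $m=m_h(T)>0$ and $M=m_h(T-n)$. Start the chain at a state which attains $m_h(T)$, and put $W_s=Z_s^h+Z_s^{-h}$. Then for $s\le n$,

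$$(6)\quad \mathbb E|Z^h_s-Z^h_0|\le3\sqrt M+M,\qquad \sum_j\pi_s(j)^2|W_s(j)|\ge\frac{m^2}{dM},$$

where $W_s(j)$ is the value of $W_s$ when $X_s=j$.

**Proof.** We have $W_s\ge-M$ and $\mathbb EW_s\le W_0=-m$. Put $\alpha=Z_s^h-Z_0^h$. Since $Z^{-h}$ is a supermartingale, $\mathbb E\alpha\ge\mathbb EW_s-W_0\ge-M$. Since $\mathbb Ee^\alpha\le1$,

$$\tfrac12\mathbb E\alpha_+^2\le\mathbb E(e^\alpha-1-\alpha)\le M.$$

The first inequality now follows from $|\alpha|=2\alpha_+-\alpha$.

The negative part $W_s^-$ is at most $M$ and has mean at least $m$. Hence $\sum_j\pi_s(j)\sqrt{W_s^-(j)}\ge m/\sqrt M$, and Cauchy–Schwarz gives the second inequality. ∎

## §3. The Convexity Inequality

Let $D=\operatorname{lcm}(1,\dots,d)$, so that $d\le D\le e^{O(d)}$.

**Theorem 1.** Let $L=D^3$. There is a constant $C_d\le e^{O(d)}$, depending only on $d$, such that under (1.2)

$$(1)\quad x_i(n)^2\le e^{C_d/n^2}\,x_i(n-L)\,x_i(n+L),\qquad n\ge2L,\quad i=1,\dots,d.$$

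**Proof.** We obtain a crude bound and improve it twice. The constants $C_1,C_2,\dots$ depend only on $d$ and are at most $e^{O(d)}$.

*The crude bound.* Let $p_i(n)$ be the largest contribution of a single path to the $i$-th component of the return of any policy. Then $p_i(n)\le x_i(n)\le d^np_i(n)$. Put $n_0=d^2D$, and divide a best path of length $n_0$ into $dD$ segments of $d$ steps. Each segment contains a closed subpath of some length $k\le d$, and one value of $k$ occurs at least $D$ times.

Choose $D/k$ of these subpaths. Deleting them shortens the path by $D$, and doubling them lengthens it by $D$. Thus $p_i(n_0)^2\le p_i(n_0-D)p_i(n_0+D)$, and

$$(2)\quad m_D(t)\le2n_0\log d,\qquad t\ge n_0.$$

*The improvement.* Consider any positive orbit of a positive operator on $d$ states. Suppose that $n\ge2D$ and that $m_1(t)\le\gamma$ for $t>n-D$. We claim that

$$(3)\quad n\,m_D(2n)^2\le C_1\,m_D(n)\big(\sqrt{m_D(n)}+\gamma\big).$$

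We may assume $m_D(2n)>0$. Use the notation of Lemma 2 with $h=D$ and $T=2n$, and note that $M\le\gamma D^2$. The sequence $h\mapsto Z_s^h+\gamma h^2/2$ is convex on $[-D,D]$ and vanishes at $0$. Consequently

$$|Z_s^h-(h/D)Z_s^D|\le W_s+2\gamma D^2.$$

Since $\mathbb EW_s\le0$, Lemma 2 yields

$$(4)\quad \mathbb E|Z_s^h-Z_0^h|\le3\sqrt M+5\gamma D^2,\qquad |h|\le D,\quad s\le n.$$

For $s\le n-d$ put

$$\Omega_s=\sum_{|h|\le D}\sum_{r=1}^d|Z^h_{s+r}-Z^h_s|.$$

On every path, $X_{s+a}=X_{s+b}$ for some $0\le a<b\le d$. With $k=b-a$, definition (2.4) gives $Z^h_{s+b}=Z^{h-k}_{s+a}-Z^{-k}_{s+a}$. Hence

$$|Z_s^h-Z_s^{h-k}+Z_s^{-k}|\le3\Omega_s,\qquad k-D\le h\le D.$$

Sum the expression inside the bars over $h=k,2k,\dots,D$, and subtract its sum over $h=0,-k,\dots,k-D$. The result is $W_s$. Thus $|W_s|\le6D\,\Omega_s$ on every path.

Condition on $X_s=j$, multiply by $\pi_s(j)^2$, and sum over $j$ and $s\le n-d$. By Lemma 2 the left side is at least $nm^2/(2dM)$. By Lemma 1 and (4) the right side is at most $e^{O(d)}(\sqrt M+\gamma)$. This proves (3).

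*First application.* Apply (3) to the orbit $x(n_0+Dt)$ of $f^D$, with $\gamma$ given by (2). The quantity $b(n)=n\,m_{D^2}(n_0+Dn)$ then satisfies $b(2n)^2\le C_2b(n)$. It is therefore at most $C_3$ along $n=2D,4D,8D,\dots$. Using (2) and monotonicity for the remaining times, we get

$$m_{D^2}(t)\le C_4/t,\qquad t\ge n_0+D^2.$$

*Second application.* Apply (3) to the orbit $x(n_0+D^2t)$ of $f^{D^2}$, now with $\gamma=2C_4/n$. The quantity $b(n)=n^2m_L(n_0+D^2n)$ satisfies

$$b(2n)^2\le C_5\,b(n)\big(\sqrt{b(n)}+1\big).$$

It too is at most $e^{O(d)}$ along $n=2D,4D,\dots$. As before, $m_L(t)\le C_d/t^2$ for $t\ge n_0+L$. Since $n_0\le L$, this is (1). ∎

## §4. The Approximate Turnpike Theorem

**Theorem 2.** Assume (1.2), and let $L=D^3$. For every $n$ and every $0<\epsilon<1$ there is a policy of length $n$ with return at least $(1-\epsilon)x(n)$ which consists of at most

$$(1)\quad e^{O(d)}\,\epsilon^{-1}\log^{O(1)}(3/\epsilon)$$

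blocks of period $L$.

We prove a statement which will serve in continuous time as well. Let $L$ be any positive integer, and call a product of $L$ decisions a *round*. **From here through §6, time is measured in rounds.** Thus $x(t)$ is defined for non-negative multiples $t$ of $1/L$, and $x(t+1)=g(x(t))$ with $g=f^L$. Times are integers unless we say otherwise. Put $v(t)=\ell(t+1)-\ell(t)$.

**Proposition.** Let $f$ be positive, $c>0$ and $C\ge dL$. Suppose that, for all multiples $t\ge1$ of $1/L$,

$$(2)\quad v(t)-v(t-1)\ge-C/t^2.$$

Then for every $n$ and $0<\epsilon<1$, a return of at least $(1-\epsilon)x(n)$ is obtained in $n$ rounds by a product of at most $C^{O(1)}\epsilon^{-1}\log^{O(1)}(3/\epsilon)$ powers of rounds.

To deduce Theorem 2, note that any $2L$ decisions form two blocks of period $L$. For a horizon of at least $2L$ stages, choose the first $n_1$ decisions optimally, where $L\le n_1<2L$ and $n_1$ is congruent to the horizon modulo $L$. By Theorem 1 the remaining orbit satisfies (2) with $C=e^{O(d)}$.

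We begin the proof of the Proposition by locating the slopes $v_i(t)$. Observe that, by (2), $v_i(t)-C/t$ is non-decreasing in $t\ge1$.

For a non-empty set $U$ of states, let $g_U$ be obtained from $g$ by deleting the rows and columns outside $U$. By Theorem 1 of [1], there is a unique real $\lambda(U)$ for which $g_U(w)=e^{\lambda(U)}w$ has a positive solution $w$. Comparison with $w$ gives two facts.

(3) (a) If $g_U(y)\le e^\beta y$ for some $y>0$, then $\lambda(U)\le\beta$. In particular, $\lambda(U)$ increases with $U$.

(b) Under any policy, the paths of $h$ steps from $j$ to $j$ within $U$ have total weight at most $e^{h\lambda(U)}$.

We now *enumerate* the states. Let $U_1$ be the set of all states. Given $U_k$, put $\lambda_k=\lambda(U_k)$, let $w^k$ be a positive eigenvector, and let $(a_{ij})$ attain $g_{U_k}(w^k)$. The matrix

$$(P_k)_{ij}=e^{-\lambda_k}a_{ij}w^k_j/w^k_i,\qquad i,j\in U_k,$$

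is stochastic. Give the name $k$ to a state whose stationary probability is at least $1/d$, and let $U_{k+1}=U_k\setminus\{k\}$. Then $\lambda_1\ge\dots\ge\lambda_d$, and the mean return time to $k$ under $P_k$ is at most $d$.

**Lemma 3.** There are a number $B=C^{O(1)}$, a set $\Gamma$ of at most $d^2$ integers including $0$, and functions $\theta_i(t)\in\{\lambda_1,\dots,\lambda_d\}$ which change only at points of $\Gamma$, such that

$$(4)\quad |v_i(t)-\theta_i(t)|\le B/\operatorname{dist}(t,\Gamma)\qquad\text{whenever }\operatorname{dist}(t,\Gamma)\ge B.$$

**Proof.** We first show that, with $B_0=C^{O(1)}$,

$$(5)\quad v_k(t)\ge\lambda_k-B_0/t,\qquad t\ge8d.$$

Let $R=\lfloor t/2\rfloor$. The expected number of visits to $k$ under $P_k$ is largest when we start at $k$. Comparing with the stationary start gives $\sum_{r<R}(P_k^r)_{kk}\ge R/d$. Hence $(P_k^r)_{kk}\ge1/(2d)$ for some $r$ with $R/(4d)\le r<R$. For this $r$,

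$$x_k(t)\ge e^{r\lambda_k}x_k(t-r)/(2d).$$

Since $v_k(t)\ge v_k(t')-2C/t$ for $t/2\le t'\le t$, inequality (5) follows.

Next, let $H\ge8d$ be a multiple of $d$ and let $t\ge4H$. Let $\alpha$ and $\beta$ be the least and greatest values of $v_i$ on $[t-H,t+H]$. We claim that

$$(6)\quad \alpha-B_1/H\le\lambda_k\le\beta+B_1/H\quad\text{for some }k,$$

where $B_1=B_0+1+d\log(2d^2)$.

Suppose not. Let $U=\{k:\lambda_k<\alpha-B_1/H\}$, which is empty or is one of the $U_k$. Run the optimal chain of $g$ from $(i,t)$ for $H$ steps. We have $Z_0^H\le H\beta$, while (5) gives $Z_s^H\ge H\beta+1$ whenever $X_s\notin U$. Since $\exp Z^H$ is a supermartingale, the chain lies in $U$ throughout with probability at least $1/2$.

In that event it occupies the same state at two of the $d+1$ times $0,H/d,\dots,H$. Consider a fixed pair of these times, $s$ and $s+h$. By (3b), the probability of such a return within $U$ is at most

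$$e^{h\lambda(U)}\,\mathbb E\exp Z_s^{-h}\le e^{h(\lambda(U)-\alpha)}\le e^{-B_1/d}<1/(2d^2).$$

There are at most $d^2$ pairs, so we have a contradiction.

Finally, let $\theta_i(t)$ be the $\lambda_k$ nearest to $u_i(t)=v_i(t)-C/t$, taking the smaller in case of a tie. As $u_i$ is non-decreasing, $\theta_i$ changes at most $d-1$ times. Let $\Gamma$ consist of $0$ and all the times of change.

Given $t$ with $\rho=\operatorname{dist}(t,\Gamma)\ge96d$, choose a multiple $H$ of $d$ between $\rho/12$ and $\rho/6$. If $u_i(t)\ge\theta_i(t)$, the whole interval $[u_i(t),u_i(t+2H)]$ is at distance at least $u_i(t)-\theta_i(t)$ from every $\lambda_k$. By (6), applied at $t+H$, this distance is at most $(B_1+C)/H$. If $u_i(t)<\theta_i(t)$, apply (6) at $t-H$ instead. This proves (4). ∎

## §5. Short Ranges of Time

We say that $[a,b]$ is *crossed with $N$ blocks and loss $\eta$* if $\Pi x(a)\ge(1-\eta)x(b)$ for some product $\Pi$ of $b-a$ rounds which is a product of $N$ powers of rounds. Blocks and losses add when intervals are joined.

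Fix $0<\delta<1/100$. We write $P\lesssim Q$ for $P\le(C\log(1/\delta))^{O(1)}Q$. An interval is *cheap* if it can be crossed with $\lesssim\delta^{-1/2}$ blocks and loss $\lesssim\delta^{1/2}$. A union of $\lesssim1$ consecutive cheap intervals is cheap; we use this remark only to a bounded depth.

It suffices to prove that $[0,n]$ is cheap. The Proposition then follows on taking $\delta^{1/2}=\epsilon/(C\log(3/\epsilon))^\kappa$, with $\kappa$ a large absolute constant.

**Lemma 4.** Let $h=b-a$ and $Ch^2\le\delta a^2$. If each $\ell_i$ is within $2\delta$ of an affine function on $[a,b]$, then $[a,b]$ is crossed with $O(1)$ blocks and loss $O(d\delta)$.

**Proof.** If $h\le30$, use the optimal rounds. Otherwise, subtract the affine function from $\ell_i$ and add $\delta(t-a)^2/(2h^2)$. By (4.2) we obtain a convex sequence of size $O(\delta)$. On the middle third of $[a,b]$ its increments are $O(\delta/h)$, so its second differences there sum to $O(\delta/h)$. Averaging, we find $s$ in the middle third such that, for all $i$,

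$$|v_i(s\pm1)-v_i(s)|\le\zeta,\qquad \zeta=O(d\delta/h^2).$$

Moreover, $z(t)=\ell(s)+(t-s)v(s)$ is within $O(\delta)$ of $\ell(t)$ on $[a,b]$.

Let $A$ be a round with $Ax(s)=x(s+1)$, and put $P_{ij}=A_{ij}x_j(s)/x_i(s+1)$. From $Ax(s+1)\le x(s+2)$ and $Ax(s-1)\le x(s)$, Jensen's inequality gives

$$Pv(s)\le v(s+1),\qquad Pv(s-1)\ge v(s).$$

Hence $|Pv(s)-v(s)|\le\zeta$. Another use of Jensen's inequality gives, for $a\le t<b$,

$$(Ae^{z(t)})_i=x_i(s+1)\sum_jP_{ij}e^{(t-s)v_j(s)}\ge e^{z_i(t+1)-h\zeta}.$$

Iterating, we obtain $A^hx(a)\ge e^{-O(d\delta)}x(b)$. ∎

**Lemma 5.** If $1\le a\le b\le2a$, then $[a,b]$ is cheap.

**Proof.** If $a\le100d^2B$, use the optimal rounds. Otherwise put $H=\lfloor a/(20d^2)\rfloor$. There is an interval $[t_0,t_0+H]\subset[a/2,a]$ at distance at least $H$ from $\Gamma$. On it, $|v_j-\theta_j|\le B/H$ with constants $\theta_j$.

Divide $[a,b]$ into $\lesssim1$ intervals of length at most $H$. Fix one of them, with left end $t$, and fix $i$. Then

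$$x_i(t+h)=\Phi(x(t_0+h)),$$

where $\Phi$, the $i$-th component of $g^{t-t_0}$, is monotone, homogeneous and subadditive. Let $\mathbf 1_j$ be the $j$-th unit vector. The logarithm of $\Phi(\mathbf 1_j)x_j(t_0+h)$ is within $B$ of the affine function

$$p_j(h)=\log\Phi(\mathbf 1_j)+\ell_j(t_0)+\theta_jh.$$

Put $R=2B+\log(d/\delta)$. The range of $h$ splits into $O(d^2)$ intervals of integers on each of which both a maximizing index $j^*$ and the set $J=\{j:p_j\ge p_{j^*}-R\}$ are constant. We cross the single steps between these intervals optimally.

Consider one such interval, of length $l\ge1$. Let $\psi(h)$ be the value of $\log\Phi$ at $x(t_0+h)$ after the components outside $J$ have been set to zero. By subadditivity and the choice of $R$,

$$0\le\ell_i(t+h)-\psi(h)\le\delta.$$

For $j\in J$ we have $|\theta_j-\theta_{j^*}|\le R/l$. By monotonicity and homogeneity, the increments of $\psi$ therefore lie within $(R+B)/l$ of $\theta_{j^*}$. By (2.1) and (4.2), its second differences are at least $-4C/a^2$. Hence its increments have total variation $\lesssim1/l$.

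For any integer $k\ge1$ we may thus cut the interval into $O(k)$ pieces, each of length at most $\lceil l/k\rceil$, on which the increments vary by $\lesssim1/(kl)$. On each piece, $\psi$ is within $\lesssim k^{-2}$ of an affine function. Some $k\lesssim\delta^{-1/2}$ makes this error at most $\delta$.

Superpose the cuts for all $i$, and add $\lesssim\delta^{-1/2}$ more, so that each piece is a single step or has length at most $a\sqrt{\delta/C}$. There are $\lesssim\delta^{-1/2}$ pieces in all, and Lemma 4 completes the proof. ∎

Let $K=\lceil(C/\delta)^{\kappa'}\rceil$, where $\kappa'$ is a sufficiently large absolute constant. Since $\log K\lesssim1$, Lemma 5 shows that

$$(1)\quad [a,b]\text{ is cheap whenever }1\le a\le b\le K^{O(1)}a.$$

## §6. Long Ranges of Time

Lemma 5 alone would give a bound involving $\log n$. We remove this dependence by crossing many scales of time with a single block.

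*Separation into classes.* Apply Lemma 3 to each of the $L$ orbits $x(t+\rho)$ of $g$, for $\rho=0,1/L,\dots,(L-1)/L$. In $[1,n]$ mark the two end points, the points of the $L$ sets $\Gamma$, and the finite numbers $1/|\lambda_j-\lambda_k|$. There are $\lesssim1$ marks. By (5.1), it suffices to take consecutive marks $m,m'$ with $m'>K^{20}m$ and to treat

$$[a_0,b_0]=[\lceil Km\rceil,\lfloor m'/K\rfloor].$$

A *site* is a pair consisting of a state and a time modulo $1$. Between $m$ and $m'$, Lemma 3 assigns one slope to each site. Two such slopes differ by at most $1/m'$ or by at least $1/m$. The first alternative defines an equivalence relation on the sites. Give each class one of its slopes, $\theta$. After multiplying $B$ by an absolute constant, we have at every site, fractional times included,

$$(1)\quad |v_i(t)-\theta|\le B/t,\qquad a_0/3\le t\le2b_0.$$

The slopes of different classes differ by at least $K/a_0$.

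Let $\theta_i$ now denote the slope of the class of state $i$ at integer times, and put $\tilde x_i(t)=e^{-\theta_it}x_i(t)$. For a round $A$, let $\tilde A_{ij}$ be $e^{-\theta_i}$ times the weight of those paths from $i$ to $j$ whose sites all lie in one class. For a product $\Pi$ of rounds, let $\tilde\Pi$ be the corresponding product of the $\tilde A$.

Put $F(y)=\operatorname{Max}_A\tilde Ay$. For each $y\ge0$ a single round attains this maximum in all components, since the rows can be optimized site by site, one stage at a time.

We claim that, for $a_0\le s\le t\le b_0$ and every product $\Pi$ of $t-s$ rounds,

$$(2)\quad (\tilde\Pi\tilde x(s))_i\le e^{-\theta_it}(\Pi x(s))_i\le(\tilde\Pi\tilde x(s))_i+\delta\tilde x_i(t).$$

The first inequality is clear. For the second, suppose first that $t\le2s$, and stop each path when it first leaves its class. Use (2.3) with a shift of $\lceil s/2\rceil$ rounds for exits to a larger slope, and with the opposite shift for exits to a smaller slope. By (1),

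$$\sum_{\text{exits}}\omega(j,r)x_j(r)\le2\exp\big(4B-Ks/(2a_0)\big)\,x_i(t).$$

For general $t$, add these bounds over the stretches $[s,2s],[2s,4s],\dots$ in which the first exit may occur. The total is at most $\delta x_i(t)$, which proves (2).

From (1) and (2) we obtain, in the same range,

$$(3)\quad (1-\delta)\tilde x(t)\le F^{t-s}(\tilde x(s))\le\tilde x(t),\qquad F(\tilde x(t))\le e^{B/t}\tilde x(t),$$

$$(4)\quad |\log\tilde x(t)-\log\tilde x(s)|\le2B\log(t/s).$$

By (3), a class which has a site at integer times has a site at every fractional time. Hence $F$ is a positive operator on the states of each such class.

*A second subdivision.* Apply the enumeration of §4 to $F$ on each class. For each state $k$ we obtain a set $U_k$, an eigenvector $w^k$, a stochastic matrix $P_k$, and an exponent which we now call $\nu_k$. Let $\tau_k\ge0$ be the hitting time of $k$ under $P_k$, and put

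$$G_{jk}(\sigma)=\mathbb E_j(1+\sigma)^{-\tau_k},\qquad j\in U_k.$$

By Cramer's rule this is a rational function whose numerator and denominator have degree at most $d$. For $\sigma>0$ it lies in $(0,1]$.

Mark the finite numbers $1/|\nu_k|$, and the numbers $1/|z|$ for all non-zero complex zeros and poles $z$ of the $G_{jk}$. These are $O(d^3)$ marks. By (5.1), it suffices to treat an interval $[a,b]\subset[a_0,b_0]$ which has no mark in its interior and satisfies $b>K^{15}a$.

By (3) and (4.3a), $\nu_k\le B/b<1/a$. So either $|\nu_k|\le1/b$, in which case we call $k$ *critical*, or $\nu_k\le-1/a$. The non-critical states of a class, if there are any, form one of the sets $U_k$.

Put $\sigma_1=K^2/b$ and $\sigma_2=1/(K^2a)$. Then

$$(5)\quad G_{jk}(\sigma_1)\le G_{jk}(\sigma_2)+\delta.$$

To see this, factor the numerator and denominator. On $K/b\le\sigma\le1/(Ka)$ we get $G_{jk}(\sigma)=\gamma\sigma^p(1+O(d/K))$, with $\gamma$ constant and $p$ an integer. If $p=0$, (5) follows at once. If $p\ne0$, the bound $G_{jk}\le1$ at the ends of this range gives $G_{jk}(\sigma_1)=O(1/K)$.

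*A vector which can be maintained.* Put $s=K^4a$, $\xi=\tilde x(s)$, $\sigma_0=K^3/b$ and $F_0=e^{\sigma_0}F$. We shall construct $y$ with

$$(6)\quad F_0(y)\ge y,\qquad(1-5\delta)\xi\le y\le(1+\delta)\xi.$$

Let $k$ be critical, and normalize $w^k$ by $w^k_k=\xi_k$. By (3), the vector $\phi=\xi/w^k$ on $U_k$ satisfies $P_k\phi\le(1+\sigma_2)\phi$. Optional stopping at $\tau_k$ gives $\phi_j\ge G_{jk}(\sigma_2)$. Define

$$y_j^k=w_j^k\,[\,G_{jk}(\sigma_1)-\delta\,]_+\quad(j\in U_k),\qquad y^k_j=0\quad(j\notin U_k).$$

By (5), $y^k\le\xi$. Also $y_k^k=(1-\delta)\xi_k$.

For $j\ne k$, applying $P_k$ to the vector $G_{\cdot k}(\sigma_1)$ multiplies its $j$-th component by $1+\sigma_1$. The $k$-th component changes from $1$ to at least $1-d\sigma_1$, because the mean return time is at most $d$. Hence

$$F(y^k)\ge e^{-1/b}(1-2d\sigma_1)y^k\ge e^{-\sigma_0}y^k.$$

Let $y^0$ be the maximum of the $y^k$ over critical $k$, an empty maximum being zero. Put $r=K^2a$ and $y=F_0^r(y^0)$. Then $F_0(y^0)\ge y^0$, so $F_0(y)\ge y$. The upper bound in (6) follows from (3).

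For the lower bound, take $\Pi$ with $\tilde\Pi\xi=F^r(\xi)$. By (3) and (4) this is at least $(1-2\delta)\xi$. Divide its paths according to whether they meet a critical state at an integer time.

The numbers $e^{-B/s}\tilde A_{ij}\xi_j/\xi_i$ define a substochastic chain, which we kill at the critical states. By (4.3b), this chain returns to a given state after $h$ steps with probability at most $e^{-h/a}$. Its expected lifetime is thus at most $2da$, and it survives $r$ steps with probability at most $2d/K^2$. So the paths which meet no critical state contribute at most $\delta\xi$.

Stop each of the other paths at its first critical state $k$. In $\tilde\Pi\xi$ the continuation is worth at most $(1+\delta)\xi_k$. In $F_0^r(y^0)$ a continuation worth at least $y_k^0\ge(1-\delta)\xi_k$ is available. Therefore

$$y\ge\frac{1-\delta}{1+\delta}(1-3\delta)\xi\ge(1-5\delta)\xi,$$

which completes (6).

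*The long block.* Put

$$t_1=\lfloor b/K^7\rfloor,\qquad t_2=K^2t_1,\qquad t_3=K^3t_1,\qquad\sigma=1/(Kt_1).$$

Then $t_1\ge s$ and $\sigma_0t_3\le1/K$. Let $Y=2\tilde x(t_2)$. By (3) and (6), $y\le F_0^{t_2-s}(y)\le Y$ and $F_0(Y)\le(1+\sigma)Y$. Monotone iteration from $y$ therefore gives a solution $z\le Y$ of the discounted stopping equation

$$(7)\quad z=\operatorname{Max}\big(y,\ F_0(z)/(1+\sigma)\big).$$

It satisfies

$$(8)\quad z\ge(1+\sigma)^{-t_1}F_0^{t_1-s}(y)\ge(1-O(\delta))\,\tilde x(t_1).$$

Choose a round $A$ such that $Q=e^{\sigma_0}\tilde A$ satisfies $Qz=F_0(z)$. Where $z_i>y_i$, we have $(Qz)_i=(1+\sigma)z_i$. Where $z_i=y_i$, we have $(Qz)_i\ge F_0(y)_i\ge z_i$. In both cases,

$$(9)\quad Qz-z\ge\sigma(z-y)\ge0.$$

Thus $z^{(p)}=Q^pz$ increases with $p$. By (3), (4) and (8),

$$z^{(t_2)}\le e^{B+1}Y\le K^{O(B)}z.$$

The sum of the logarithms of the components therefore increases by $O(dB\log K)$ in $t_2$ steps. Since $\sigma=K/t_2$, there is $p<t_2$ with $z^{(p+1)}\le(1+\delta\sigma)z^{(p)}$. Multiplying (9) by $Q^p$, we find

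$$Q^py\ge z^{(p)}-(z^{(p+1)}-z^{(p)})/\sigma\ge(1-\delta)z.$$

With (6) and (8), this gives

$$(10)\quad \tilde A^p\tilde x(s)\ge(1-O(\delta))\,\tilde x(t_1).$$

One block has thus reached the value belonging to time $t_1$, though possibly at a different time. It remains to absorb the discrepancy.

Put $t'=t_3+t_1-s-p$, so that $|t'-t_3|\le t_3/K$. By (5.1), $[t_1,t']$ is cheap. Let $\Pi$ cross it with $\lesssim\delta^{-1/2}$ blocks and loss $\eta\lesssim\delta^{1/2}$. By (2), (4) and (10),

$$\tilde\Pi\tilde A^p\tilde x(s)\ge(1-\eta-O(\delta))\,\tilde x(t_3).$$

The product $\Pi A^p$ has exactly $t_3-s$ rounds. By the first inequality of (2), $[s,t_3]$ is cheap. The intervals $[a,s]$ and $[t_3,b]$ are cheap by (5.1).

Hence $[a,b]$ is cheap, and so is $[1,n]$. One more round crosses $[0,1]$. This proves the Proposition and Theorem 2. ∎

## §7. The Differential Equation

Consider

$$(1)\quad \frac{dx_i}{dt}=\operatorname*{Max}_q\sum_{j=1}^db_{ij}(q)x_j,\qquad x(0)=c\ge0.$$

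We assume that each row ranges over its own non-empty compact set and that $b_{ij}(q)\ge0$ for $i\ne j$. The diagonal entries may have either sign. A piecewise constant choice $Q(t)$ of matrices on $[0,T]$ has return $y(T)$, where $y'=Q(t)y$ and $y(0)=c$.

**Theorem 3.** Under these conditions the following hold.

(a) With $C=2^{20}d^2$, each function $x_i(t)/t^C$ is log-convex or identically zero on $(0,\infty)$.

(b) For every $T>0$ and $0<\epsilon<1$, a return of at least $(1-\epsilon)x(T)$ is obtained by a piecewise constant policy with at most $d^{O(1)}\epsilon^{-1}\log^{O(1)}(3/\epsilon)$ pieces.

**Proof.** First take a positive discrete operator and a positive orbit whose optimal chain stays in place with probability at least $1/2$ at every step. Then $a_{ii}x_i(t-1)\ge x_i(t)/2$ for the optimal row, while $x_i(t+1)\ge a_{ii}x_i(t)$. Hence $m_1(t)\le\log2$.

Use Lemma 2 with $h=1$ and $T=2n$. When the chain stays in place, $|Z^1_{s+1}-Z^1_s|=|W_s|$. Lemma 1, with $r=1$ and $\sigma=4\sqrt M$, therefore gives

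$$n\,m_1(2n)^2\le32d\;m_1(n)^{3/2}.$$

By induction, $n^2m_1(n)\le(512d)^2$ for $n=1,2,4,\dots$. By monotonicity, $m_1(t)\le C/t^2$ for all $t\ge1$. Thus $\ell_i(t)-C\log t$ is convex, and the Proposition applies with $L=1$.

Return now to (1). Replace each set of rows by a finite $\eta$-net in it, and add $\eta$ to the off-diagonal entries and to each $c_i$. Form the Euler matrices $I+\tau Q$, with $\tau=T/n$. For small $\tau$ these are positive, their diagonal entries are at least $3/4$, and their operator satisfies $f(c)\le\frac32c$. The last inequality persists along the orbit, so the optimal chain stays in place with probability at least $1/2$.

By Gronwall's inequality, these replacements change the optimum, and uniformly the returns of all policies constant between grid points, by amounts which tend to zero with $\eta$ and $\tau$. The log-convexity inequalities pass to the limit, which gives (a). For (b), apply the Proposition with $\epsilon/2$ and take $\eta$ and $\tau$ small. The errors are absorbed in the components with $x_i(T)>0$, and there is nothing to prove in the others. ∎

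## §8. Some Decision Processes

Theorem 2 applies to the following problems, for time-homogeneous processes with finitely many states and actions.

(1) (a) Maximize the expectation of $\exp(\text{total reward})$ over $n$ stages, with rewards of either sign. Here $a_{ij}(q)=p_{ij}(q)e^{r_{ij}(q)}$ and $c_i=1$.

(b) Maximize the expected sum of non-negative running and terminal rewards over $n$ stages. Here we adjoin one component which is constantly $1$.

(c) In the problem of [1, §4], maximize the probability of collecting at least $n$ units, at most $R$ at a time, before the process terminates. Here $d=R$, and the components are $R$ consecutive values of that probability.

In each case the error is relative. The result therefore retains its force when the optimum is exponentially large or small.

Theorem 3(b) applies in the same way to the maximal probability that a controlled continuous-time chain reaches a target by time $T$. The number of switches is bounded independently of $T$ and of the rates. With a single decision, Theorem 3(a) says that for every continuous-time Markov chain on $d$ states, each non-zero function $p_{ij}(t)/t^{C}$ is log-convex.

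## §9. Some Counter-examples

*The period must be exponential in $d$.* Let $2\le k<d$. Let the components $x_1,\dots,x_k$ be permuted cyclically, starting from $(1,0,\dots,0)$, and put

$$x_0(t+1)=x_0(t)+\operatorname*{Max}_{1\le j\le k}x_j(t),\qquad x_0(0)=0.$$

Then $x_0(n)=n$. Suppose that $k$ does not divide $L'$. In a block of period $L'$, at most one of the stages $t$ and $t+L'$ gains anything, so $N$ such blocks gain at most $n/2+NL'$. Any period which serves in Theorem 2 for all systems of dimension $d$ is therefore a multiple of $\operatorname{lcm}(1,\dots,d-1)$.

*We cannot take $\epsilon=0$.* Let $x_1(t)=1$ and $x_2(t)=t$, and put

$$x_0(t+1)=x_0(t)+\operatorname*{Max}_{0\le q\le\pi/2}\big(x_1(t)\cos q+x_2(t)\sin q\big).$$

The optimal decision is unique and is different at every stage.

*Max cannot be replaced by Min.* Let $x_1(t)=4^t$, $x_2(t)=4^{-t}$ and $x_0(0)=0$, and put

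$$x_0(t+1)=x_0(t)+\operatorname*{Min}_{q=0,\dots,n}\big(4^{-q}x_1(t)+4^qx_2(t)\big).$$

Then $x_0(n)=2n$. A policy of cost at most $4n$ must have $|q-t|\le\log_4(4n)$ at every stage. It therefore uses at least a constant multiple of $n/\log n$ different decisions, although $d=3$.

*The order $d^2$ in Theorem 3(a) is exact.* Let a chain move in one direction round a cycle of $d\ge100$ states at rate $1$. Then $p_{11}(t)$ is the probability that a Poisson variable of mean $t$ is divisible by $d$. If $N$ is this variable conditioned on divisibility, then

$$t^2(\log p_{11})''(t)=\operatorname{Var}N-\mathbb EN.$$

Take $t=d\lfloor d/100\rfloor$. The Poisson probabilities at $t\pm d$ are at most $e^{-24}$ times the one at $t$. By log-concavity, those at $t+kd$ are at most $e^{-24|k|}$ times it. Hence $\operatorname{Var}N-\mathbb EN\le-t/2\le-d^2/400$, and no exponent smaller than $d^2/400$ will do.
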